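# Mass Production in Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *mass production* in deep ReLU networks: evaluating a predictor made of $N$ unrelated terms with far fewer than $N$ weights. It is known that about $\sqrt N$ weights suffice to look up one of $N$ stored values. We show that about as many suffice to evaluate all $N$ terms and add them up.

As a consequence, every ReLU network with one hidden layer of $N$ neurons on $[0,1]^d$ can be approximated by a deep network with $\tilde O(d\sqrt N)$ weights outside a set of arbitrarily small probability, and with $\tilde O(d^2\sqrt N)$ weights uniformly. The accuracy enters only polylogarithmically. This lowers the $O(d/\epsilon^2)$ weights in Barron's approximation theorem to $\tilde O(d/\epsilon)$. For the ReLU variation class in fixed dimension, we show that the optimal number of weights is $\tilde\Theta(\epsilon^{-d/(d+3)})$, the square root of what shallow networks need.

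We also compute the nearest neighbor rule on $N$ points with $\tilde O(d^2\sqrt N)$ weights, at every input that is not within $\gamma$ of a tie. The dependence on $1/\gamma$ is polylogarithmic.

## 1 Introduction

Suppose we are handed a predictor made of $N$ unrelated parts, such as a network with one hidden layer of $N$ neurons, or the nearest neighbor rule on $N$ labeled points in $\mathbb R^d$. Written in the obvious way, it takes about $dN$ weights. We want to know how much smaller a ReLU network can be if its depth is unrestricted.

Two questions depend on the answer. The first is about approximation. Depth doubles the approximation exponent of the classical smoothness classes (Yarotsky, 2018), but these exponents vanish as the dimension grows. The standard classes with a dimension-free exponent are those of Barron (1993), for which $O(d/\epsilon^2)$ weights give error $\epsilon$. Does depth double this exponent too?

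The second question is about memorization. A network with $\tilde O(\sqrt N)$ weights can fit any $N$ separated points (Vardi et al., 2022a). The nearest neighbor rule fits them with the largest possible robustness radius. For networks that approach this radius, the known upper bounds grow like $N$ and the lower bounds like $\sqrt N$ (Kim et al., 2025). Can a network with about $\sqrt N$ weights compute the nearest neighbor rule itself?

Both questions meet the same obstacle. The known square-root constructions are table lookups: they locate the input in a cell and decode the few numbers stored for that cell. In a shallow network, a constant fraction of the neurons may contribute at every input. For exact nearest neighbors in high dimension, no table of near-linear size is known that answers a query with few lookups.

We answer both questions positively. Our network evaluates every one of the $N$ terms, but it evaluates $\sqrt N$ of them at a time, as the residues of a single large integer. One sawtooth function then returns the sum of all the residues.

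This differs from a depth separation (Telgarsky, 2016; Eldan and Shamir, 2016). A separation exhibits one function on which depth saves a great deal. We show that depth saves a square root on *every* wide shallow network.

Section 2 summarizes the results and Section 3 discusses earlier work. Section 4 gives the construction and applies it to shallow networks. Section 5 treats nearest neighbors, and Section 6 lists open questions. Supporting lemmas are proved in the appendices.

## 2 Our Results

The size of a network is its number of nonzero weights and biases. Our main tool (Theorem 1) applies to any $N$ integer-valued functions that have small branching programs. It computes their sum exactly, with size $\sqrt N$ times a polynomial in the size of one program, up to a logarithm. The programs need not be related to each other.

A ReLU neuron with rounded weights has such a program. We deduce (Theorem 2) that a shallow network with $N$ neurons can be approximated with size $\tilde O(d\sqrt N)$ on all but an arbitrarily small fraction of any distribution, and with size $\tilde O(d^2\sqrt N)$ everywhere.

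For convex combinations of Lipschitz ridge functions, which include Barron's class, this gives $L^2$ error $\epsilon$ with size $\tilde O(d/\epsilon)$ under any distribution on the unit ball (Theorem 3). To our knowledge, no dimension-free exponent below $2$ was known at any depth. For convex combinations of ReLU neurons in fixed dimension $d\ge2$, we prove matching upper and lower bounds of $\tilde\Theta(\epsilon^{-d/(d+3)})$. Letting $d$ grow shows that the dimension-free exponent $1$ is optimal.

We next compute the nearest neighbor rule with size $\tilde O(d^2\sqrt N)$ (Theorem 4). The network is correct on whole Voronoi cells, up to a margin that may be taken to be $1/\mathrm{poly}(N)$ at polylogarithmic cost. In particular, it memorizes the data with a $1-1/\mathrm{poly}(N)$ fraction of the optimal robustness radius (Corollary 5).

The factor $\sqrt N$ in Theorems 2 and 4 is necessary (Appendix C). We do not claim that the powers of $d$ or of the logarithms are optimal. These are results about expressive power, and the weights have up to $\tilde O(d\sqrt N)$ bits. Long weights are unavoidable, since about $\sqrt N$ numbers must encode $N$ arbitrary labels.

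## 3 Related Work

**Bit Extraction.** Bartlett et al. (1998) introduced the technique of storing many bits in one weight and recovering them with depth. It gives doubled approximation exponents for continuous and smooth functions (Yarotsky, 2018; Lu et al., 2021) and for Sobolev and Besov classes (Siegel, 2023). It also gives near-optimal memorization (Vardi et al., 2022a; Yang and Yang, 2026). These constructions use only a few of the stored values at any one input. Vardi et al. (2022b) simulate wide networks by narrow ones, without reducing the number of weights.

**Barron Classes.** Barron (1993) proved that $N$ neurons give error $O(N^{-1/2})$. For the ReLU variation class, the sharp shallow rate is $N^{-1/2-3/(2d)}$ (Matoušek, 1996; Bach, 2017; Siegel and Xu, 2024; Siegel, 2025). We use this rate and the matching entropy bound. One can also apply the deep approximation results for smooth functions to these classes, but the resulting power of $1/\epsilon$ grows linearly with $d$.

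**Robust Memorization.** Let $\rho<1$ be the ratio of the required robustness radius to the largest possible one. The constructions of Li et al. (2022), Yu et al. (2024) and Egosi et al. (2025) have at least $N$ parameters. Kim et al. (2025) obtain sublinear bounds for $\rho$ below $1/(5\sqrt d)$, and $\tilde O(Nd^2\rho^4)$ above it. For $\rho$ near $1$, their lower bound depends on $N\ge d$ through the term $\sqrt{Nd}$.

**Batched Arithmetic.** The term mass production comes from circuit complexity, where many copies of a hardest function cost about as much as one (Uhlig, 1974). Chinese remaindering is a standard way to perform many operations at once, for example in homomorphic encryption (Smart and Vercauteren, 2014). Recovering a sign from residues through a sum of fractions is also classical (Vu, 1985). We write branching programs as matrix products, as in Barrington (1989) and Nisan (1991), and we use the sawtooth network of Telgarsky (2016).

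**Shifted Grids.** A continuous network cannot round every input. We use alternating long and short intervals, with offsets chosen so that their short intervals are disjoint, as in Backurs et al. (2020). For uniform guarantees we take a median over grids, following Lu et al. (2021) and Siegel (2023).

## 4 Shallow Networks

We first fix the model, then prove the theorem on sums of programs, and then apply it to shallow networks and Barron classes.

### 4.1 Problem Setup

Write $\sigma(t)=\max(t,0)$ and $\operatorname{ramp}(t)=\sigma(t)-\sigma(t-1)$, and let $\operatorname{frac}(t)$ be the fractional part of $t$. We write $\pi_j$ for the $j$th prime and use Chebyshev's bound $\pi_j=O(j\log 2j)$. The notation $\tilde O$ hides a fixed power of the logarithm named in each theorem.

**Networks.** A network is a composition of affine maps, with $\sigma$ applied coordinatewise between them. Its depth is the number of affine maps and its width is the dimension of its largest hidden layer. There is no weight sharing and there are no skip connections. A value can be carried through a layer as $\sigma(t)-\sigma(-t)$. When composing networks we pass the intermediate values through such a layer, so sizes add up to a constant factor.

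**Programs.** Let $Z\in\{0,\dots,2^n-1\}$ have binary digits $z_1,\dots,z_n$, most significant first, and set $z_{t+n}=z_t$. A *program* of width $s$ and length $\ell$ consists of matrices $M_t(0),M_t(1)\in\mathbb Z^{s\times s}$ for $t\le \ell$. It computes
$$g(Z)=e_1^\top M_\ell(z_\ell)\cdots M_1(z_1)\,e_1 .$$
A *pass* is a block of $n$ steps that reads $z_1,\dots,z_n$. An *affine form* is a function $c_0+\sum_{t\le n}c_tz_t$ with integer coefficients.

**Grids.** Given a precision $p\ge1$, let $n=d(p+1)$. Every $Z<2^n$ splits into $d$ blocks of $p+1$ bits, with values $k_1,\dots,k_d$. We call $Z$ the *code* of $\hat x(Z)=2^{-p}(k_1,\dots,k_d)\in[0,2)^d$. Each $k_j$ is an affine form. A *grid point near $x$* is a point $\hat x(Z)\in[0,1]^d$ with $\|\hat x(Z)-x\|_\infty\le 2^{-p}$.

### 4.2 Guarantees for Sums of Programs

Suppose we have $N$ programs with values in $\{0,\dots,K\}$, where $K\ge1$. By padding with zero rows and columns and appending identity matrices, we may assume that all have width $s$ and length $\ell$. By adding zero programs, which at most quadruples $N$, we may assume that $N=B^2$.

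Index the programs as $g_{i,j}$ for $i,j\in[B]$, with matrices $M_{i,j,t}(c)$. Algorithm 1 assigns a modulus to each $j$ and merges the $B$ programs with the same $i$ into one. It runs offline and determines the weights. Algorithm 2 is the computation that the network performs.

> **Algorithm 1: Pack**
>
> 1. Let $R$ be the power of two with $4NK\le R<8NK$.
> 2. For $j\in[B]$, let $q_j$ be the least power of $\pi_j$ that is at least $R^2$. Let $Q=\prod_j q_j$.
> 3. For each $i,t,c$, use the Chinese remainder theorem to choose $\mathbf M_{i,t}(c)\in\{0,\dots,Q-1\}^{s\times s}$ with $\mathbf M_{i,t}(c)\equiv M_{i,j,t}(c)\pmod{q_j}$ for all $j$.
> 4. Let $\alpha=\sum_j\alpha_j$, where $\alpha_j=\lceil q_j/R\rceil/q_j$.

> **Algorithm 2: Sum$(Z)$**
>
> 1. Compute $A=\sum_{i=1}^B e_1^\top\mathbf M_{i,\ell}(z_\ell)\cdots\mathbf M_{i,1}(z_1)\,e_1$ over the integers.
> 2. Compute $\tau=\operatorname{dist}(\alpha A,\mathbb Z)$.
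> 3. **Output** $\lfloor R\tau\rfloor$.

Two features make this cheap. Step 1 multiplies only by stored constants, which a network does with one weight however long they are. Also, no modular reduction takes place until all $B$ products have been added, so the expensive Step 2 is performed once.

**Theorem 1.** *Let $g_1,\dots,g_N:\{0,\dots,2^n-1\}\to\{0,\dots,K\}$ have programs of width at most $s$ and length at most $\ell$. There is a network of width $O(s)$ and depth $O(\ell\sqrt N\log(2NKs))$ that outputs exactly $\sum_{i}g_i(Z)$ on every $Z\in\{0,\dots,2^n-1\}$.*

**Proof.** Fix $Z$. Let $r_j=\sum_i g_{i,j}(Z)$, and let $G=\sum_j r_j$ be the desired output. Then $r_j\ge0$ and $G\le NK\le R/4$.

**Correctness of Algorithm 2.** Reduction modulo $q_j$ respects sums and matrix products, so $A\equiv r_j\pmod{q_j}$ for every $j$. Since $q_j\alpha_j$ is an integer, $\alpha_jA\equiv\alpha_jr_j\pmod 1$. Summing over $j$ gives
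$$\alpha A\equiv\sum_j\alpha_jr_j\pmod 1 .$$
Since $q_j\ge R^2$, we have $1/R\le\alpha_j\le1/R+1/R^2$. Therefore
$$\frac GR\;\le\;\sum_j\alpha_jr_j\;\le\;\frac GR+\frac G{R^2}\;\le\;\frac{G+1/4}{R}\;\le\;\frac12 .$$
A number in $[0,1/2]$ equals its own distance to $\mathbb Z$. Hence $\tau=\sum_j\alpha_jr_j$, and
$$G\le R\tau\le G+\tfrac14. \tag{1}$$
So the output is $G$.

**Implementing Step 1.** The network holds $Z$, a working copy of $Z$, a state $v\in\mathbb Z^s$ and a running total. By Lemma 6, it obtains each successive digit $z_t$ from the working copy with constant width and depth. The copy is reset to $Z$ at the start of each pass.

The products are evaluated one after another. Each starts from $v=e_1$ and ends by adding $v_1$ to the total. Let $H=(sQ)^\ell$. A product of $t$ merged matrices sends $e_1$ to a vector with entries in $[0,(sQ)^t]$. So at step $t$, both $\mathbf M_{i,t}(0)v$ and $\mathbf M_{i,t}(1)v$ lie in $[0,H]^s$. It follows that
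$$\mathbf M_{i,t}(z_t)\,v=\sigma\big(\mathbf M_{i,t}(0)v-Hz_t\mathbf 1\big)+\sigma\big(\mathbf M_{i,t}(1)v-H(1-z_t)\mathbf 1\big),$$
which is one layer of $2s$ neurons. Step 1 thus has width $O(s)$ and depth $O(B\ell)$.

**Implementing Step 2.** Let $T(u)=2\sigma(u)-4\sigma(u-\frac12)$. On $[0,1]$ we have $T(u)=2\operatorname{dist}(u,\mathbb Z)$. By induction, the $(k+1)$-fold iterate of $T$ equals $2\operatorname{dist}(2^ku,\mathbb Z)$ on $[0,1]$.

We have $0\le A\le BH$ and $0<\alpha\le 2B/R\le1$. So for $k=\lceil\log_2(BH)\rceil$,
$$\tau=\tfrac12\,T^{\circ(k+1)}\big(2^{-k}\alpha A\big).$$
This has constant width and depth $O(k)$. Since $q_j\le R^2\pi_B$ and $B\le R$, we have $\log Q=O(B\log R)$. Hence $k=O(\ell B\log(Rs))$.

**Implementing Step 3.** By (1), $R\tau$ lies in $[0,R)$ and has fractional part at most $1/4$. Lemma 6 with $m=2$ computes its floor with constant width and depth $O(\log R)$.

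Adding the three depths proves the theorem. ∎

### 4.3 Guarantees for Shallow Networks

To apply Theorem 1 we need two more facts. Lemma 8 gives a narrow program for a neuron with integer weights, and Lemma 7 extends a network from codes of grid points to the whole cube.

**Theorem 2.** *Let $f(x)=\sum_{i=1}^Na_i\sigma(w_i\cdot x+c_i)$ on $[0,1]^d$, with all parameters in $[-W,W]$ for some $W\ge1$. Let $\epsilon\in(0,1)$, and let $\tilde O$ hide a power of $\log(2NdW/\epsilon)$.*

1. *For every probability measure $\mu$ on $[0,1]^d$ and every $\eta>0$, some network of size $\tilde O(d\sqrt N)$ is within $\epsilon$ of $f$ outside a set of $\mu$-measure at most $\eta$. The size bound does not depend on $\mu$ or $\eta$.*
2. *Some network of size $\tilde O(d^2\sqrt N)$, width $\tilde O(d)$ and depth $\tilde O(d\sqrt N)$ is within $\epsilon$ of $f$ on all of $[0,1]^d$.*

**Proof.** Moving $|a_i|$ inside $\sigma$, write $f=\sum_i\pm\sigma(l_i(x))$, where each $l_i$ is affine with coefficients in $[-W^2,W^2]$.

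**Rounding.** Let $p=\lceil\log_2(3NdW^2/\epsilon)\rceil$. Obtain $\hat l_i$ by rounding the coefficients of $l_i$ to multiples of $2^{-p}$, and let $\hat f=\sum_i\pm\sigma(\hat l_i)$. For a grid point $\hat x$ near $x$,
$$|\hat l_i(\hat x)-l_i(x)|\le(d+1+dW^2)\,2^{-p}\le\epsilon/N .$$
Hence $|\hat f(\hat x)-f(x)|\le\epsilon$.

**Evaluation on the Grid.** The function $h_i(Z)=4^p\,\hat l_i(\hat x(Z))$ is an affine form. It satisfies $|h_i|\le4^p(2d+1)(W^2+1)<2^b$ for some $b=O(p)$. By Lemma 8, $\sigma(h_i)$ has a program of width $\tilde O(1)$ and length $n\cdot\tilde O(1)=\tilde O(d)$.

Apply Theorem 1 with $K=2^b$ to the positive terms and to the negative terms. Subtract the two sums and divide by $4^p$. The resulting network $F$ has width $\tilde O(1)$ and depth $\tilde O(d\sqrt N)$, hence size $\tilde O(d\sqrt N)$, and it satisfies $F(Z)=\hat f(\hat x(Z))$.

**Extension to the Cube.** At the code of every grid point near $x$, the value of $F$ lies in $[f(x)-\epsilon,f(x)+\epsilon]$. The two parts of Lemma 7 now give the two claims. ∎

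### 4.4 Guarantees for Barron Classes

Let $\mathbb B$ be the unit ball of $\mathbb R^d$. We consider two classes of functions on $\mathbb B$, with closures taken in the uniform norm.

- The *ridge class* $\mathcal R_d$ is the closed convex hull of the functions $\phi(w\cdot x)$, where $\|w\|_2=1$ and $\phi:[-1,1]\to[-2,2]$ is $1$-Lipschitz.
- The *ReLU variation class* $\mathcal V_d\subseteq\mathcal R_d$ is the closed convex hull of the functions $\pm\sigma(w\cdot x+c)$, where $\|w\|_2=1$ and $|c|\le1$.

The ridge class also contains Barron's class, that is, the real functions $f(x)=\int e^{\mathrm i\xi\cdot x}\,d\nu(\xi)$ with $\int\|\xi\|_2\,d|\nu|\le1$, normalized by $|f(0)|\le1$. To see this, let $\theta(\xi)$ be the phase of $\nu$. Then $f-f(0)$ is the integral of $(\cos(\xi\cdot x+\theta)-\cos\theta)/\|\xi\|_2$ against $\|\xi\|_2\,d|\nu|$. Each integrand is a $1$-Lipschitz ridge function that vanishes at the origin.

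Members of these classes are close to shallow networks with polynomially bounded parameters, to which Theorem 2 applies. The details and the lower bound are in Appendix C.

**Theorem 3.** *Let $\epsilon\in(0,1/2)$, and let $\tilde O$ hide a power of $\log(2d/\epsilon)$.*

1. *Let $f\in\mathcal R_d$. For every probability measure $\mu$ on $\mathbb B$, some network of size $\tilde O(d/\epsilon)$ has $L^2(\mu)$ error at most $\epsilon$. Some network of size $\tilde O(d^{5/2}/\epsilon)$ has uniform error at most $\epsilon$.*
2. *Fix $d\ge2$ and allow constants to depend on $d$. Every $f\in\mathcal V_d$ is uniformly within $\epsilon$ of a network of size $\tilde O(\epsilon^{-d/(d+3)})$. For all small $\epsilon$, some $f\in\mathcal V_d$ requires size $\Omega\big(\epsilon^{-d/(d+3)}/\sqrt{\log(1/\epsilon)}\big)$, even for $L^2$ error $\epsilon$ under the uniform distribution.*

## 5 Nearest Neighbor Rule

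We now turn to points $x_1,\dots,x_N\in[0,1]^d$ with labels $y_i\in[C]$. Say that $x$ has *label $y$ with margin $\gamma$* if $y_i=y$ for every $i$ with
$$\|x-x_i\|_2\le\min_j\|x-x_j\|_2+\gamma .$$

**From a Minimum to Sums.** A nearest neighbor maximizes the affine function $2x\cdot x_i-\|x_i\|_2^2$. We append the label as low-order bits and find the maximum by binary search. Each step of the search counts how many of the $N$ values reach a threshold, and this count is a sum of programs.

Let $p=\lceil\log_2(4\sqrt d/\gamma)\rceil$ and $c=\lceil\log_2(C+1)\rceil$. Choose a grid point $\hat x_i$ near each $x_i$, and define
$$h_i(Z)=2^c4^p\big(2\hat x(Z)\cdot\hat x_i-\|\hat x_i\|_2^2+d\big)+y_i .$$
These are affine forms with values in $[0,2^b)$, for some $b\ge c$ with $b=O(\log(2dC/\gamma))$.

> **Algorithm 3: Nearest$(Z)$**
>
> 1. Set $\theta=0$.
> 2. For $t=b-1,\dots,0$:
>    - Compute $S=\sum_{i=1}^N\mathbf 1[h_i(Z)-\theta-2^t\ge0]$.
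>    - Set $\beta_t=\operatorname{ramp}(S)$ and $\theta\leftarrow\theta+2^t\beta_t$.
> 3. **Output** $\sum_{t<c}2^t\beta_t$.

**Theorem 4.** *Let $\gamma\in(0,1)$. There is a network of size $\tilde O(d^2\sqrt N)$, width $\tilde O(d)$ and depth $\tilde O(d\sqrt N)$ that outputs $y$ at every $x\in[0,1]^d$ that has label $y$ with margin $\gamma$. Here $\tilde O$ hides a power of $\log(2NdC/\gamma)$.*

**Proof.**

**Correctness on the Grid.** Since $S$ is a nonnegative integer, $\beta_t=\mathbf 1[S\ge1]$. So the $\beta_t$ are the binary digits of $\max_ih_i(Z)$. The first term of $h_i$ is a multiple of $2^c$, and $y_i<2^c$. Hence the maximum is attained by an $\hat x_i$ nearest to $\hat x(Z)$, and Algorithm 3 outputs its label.

Suppose that $\hat x(Z)$ is near $x$. For every $i$, the distances $\|\hat x(Z)-\hat x_i\|_2$ and $\|x-x_i\|_2$ differ by at most $2\sqrt d\,2^{-p}\le\gamma/2$. The maximizing $i$ therefore satisfies $\|x-x_i\|_2\le\min_j\|x-x_j\|_2+\gamma$. If $x$ has label $y$ with margin $\gamma$, the output is $y$.

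**Size.** In round $t$, the quantity $h_i(Z)-\theta-2^t$ is an affine form in the $n+b$ digits of $2^bZ+\theta$. Its absolute value is below $2^{b+1}$. By Lemma 8 and Theorem 1, a network of width $\tilde O(1)$ and depth $\tilde O(d\sqrt N)$ computes $S$. We run the $b$ rounds in sequence, carrying $Z$, $\theta$ and the partial output. The result has the same bounds on width and depth. Part 2 of Lemma 7 completes the proof. ∎

For robust memorization, take any $N$ points in $\mathbb R^d$ with labels in $[C]$. Suppose that differently labeled points are at distance at least $2r$, and that the set has diameter at most $\Delta r$.

**Corollary 5.** *For every $\rho\in(0,1)$, some network of size $\tilde O(d^2\sqrt N)$ equals $y_i$ on the ball of radius $\rho r$ around $x_i$, for all $i$. If zero entries of the weight matrices are counted too, it has $\tilde O(d^3\sqrt N)$ parameters. Here $\tilde O$ hides a power of $\log\big(NdC(\Delta+2)/(1-\rho)\big)$.*

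**Proof.** Scale and translate so that $r=1/(\Delta+2)$ and all the balls lie in $[0,1]^d$. A point of the $i$th ball is within $\rho r$ of $x_i$, and at distance at least $(2-\rho)r$ from every point with another label. So it has label $y_i$ with margin $\gamma=(1-\rho)r$. Apply Theorem 4. The second count follows from the bounds on width and depth. ∎

## 6 Conclusion

A deep ReLU network can add up $N$ unrelated simple terms with about $\sqrt N$ weights. This determines, up to logarithms, the dependence on $N$ for approximating shallow networks and the nearest neighbor rule. It also shows that depth exactly doubles the approximation exponent of the ReLU variation class.

The optimal dependence on $d$ remains open. So does the question of whether networks with two or more wide hidden layers admit the same saving.

## Appendix A. Rounding Real Inputs

The first lemma is the standard digit extraction network, stated so that it tolerates a fractional part.

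**Lemma 6.** *Let $m\ge2$ and $b\ge1$ be integers. There is a network of constant width and depth $O(b)$ with the following property. On every $y\in[0,2^b)$ with $\operatorname{frac}(y)\le1-1/m$, it produces the binary digits of $\lfloor y\rfloor$, most significant first and one every $O(1)$ layers, and it outputs $\lfloor y\rfloor$.*

**Proof.** For $j=b-1,\dots,0$, compute $\beta=\operatorname{ramp}(m(y-2^j)+1)$, subtract $2^j\beta$ from $y$, and add $2^j\beta$ to a running total.

Before stage $j$, the current $y$ lies in $[0,2^{j+1})$ and has its original fractional part. So either $y\ge2^j$ and $\beta=1$, or $y\le2^j-1/m$ and $\beta=0$. Thus $\beta$ is the correct digit and the invariant is preserved. ∎

The next lemma turns a network that is correct on codes of grid points into one that is correct on real inputs.

**Lemma 7.** *Let $F:\mathbb R\to\mathbb R$ be a network of size $P$, width $w$ and depth $L$. For $x\in[0,1]^d$, let $I(x)$ be the smallest interval containing $F(Z)$ for all codes $Z$ of grid points near $x$.*

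1. *For every probability measure $\mu$ and $\eta>0$, some network of size $O(P+dp)$ has its value in $I(x)$ for all $x$ outside a set of $\mu$-measure at most $\eta$.*
2. *Some network of size $O(dP+d^2p)$, width $O(dw)$ and depth $O(L+dp)$ has its value in $I(x)$ for all $x\in[0,1]^d$.*

**Proof.** Fix an integer $m\ge2$. Call an offset $u\in\{0,\dots,m-1\}$ *bad for $x$* if, for some $j$, the number $\operatorname{frac}(2^px_j+u/m)$ lies in the short interval $(1-1/m,1)$. For each $j$ this happens for at most one $u$. So at most $d$ offsets are bad for $x$.

If $u$ is not bad, Lemma 6 computes $k_j=\lfloor2^px_j+u/m\rfloor$ for all $j$, with size $O(dp)$, width $O(d)$ and depth $O(p)$. We have $0\le k_j\le2^p$ and $|k_j-2^px_j|<1$. So $2^{-p}(k_1,\dots,k_d)$ is a grid point near $x$, and its code is a linear function of the $k_j$. Feeding this code to $F$ defines a network $F_u$ with $F_u(x)\in I(x)$ whenever $u$ is not bad for $x$.

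For part 1, take $m\ge\max(2,d/\eta)$. For every $x$, a uniformly random offset is bad with probability at most $\eta$. By averaging, some fixed $u$ is bad only on a set of $\mu$-measure at most $\eta$. Use this $F_u$.

For part 2, take $m=2d+1$ and output the median of $F_0(x),\dots,F_{2d}(x)$. At least $d+1$ of these values lie in the interval $I(x)$, so the median does too.

To build this network, compute the $m$ codes one after another while carrying $x$ and the earlier codes. This takes width $O(d)$, depth $O(dp)$ and size $O(d^2p)$. Then run $m$ copies of $F$ side by side. Finally, sort the outputs with $m$ rounds of odd-even transposition sort, using $\max(a,b)=b+\sigma(a-b)$ and $\min(a,b)=a-\sigma(a-b)$. Sorting takes width $O(d)$, depth $O(d)$ and size $O(d^2)$. ∎

## Appendix B. A Program for One Neuron

The following lemma computes the sign of an affine form with a width that does not depend on the number of input bits. The program rereads the input in place of storing the value of the form.

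**Lemma 8.** *Let $h$ be an affine form with $|h(Z)|<2^b$ for all $Z$, where $b\ge2$ is an integer. Then $\mathbf 1[h\ge0]$ and $\sigma(h)$ have programs of width $O(b^2\log b)$ with $O(b^2\log b)$ passes.*

**Proof.** Write $h=c_0+\sum_tc_tz_t$.

**The Sign Is One Digit of a Short Sum.** Let $k=b+1$ and $\Pi=\pi_1\cdots\pi_k\ge2^{b+1}$. By Bézout's identity there are integers $\gamma_j$ with $\sum_{j\le k}\gamma_j/\pi_j=1/\Pi$. Let $E=\lceil\log_2(k\Pi)\rceil=O(b\log b)$, and define
$$a_j=\big\lceil2^E\operatorname{frac}(\gamma_jh/\pi_j)\big\rceil .$$
The nonnegative integer $a_j$ depends only on $h\bmod\pi_j$. Moreover,
$$2^{-E}\sum_{j\le k}a_j\equiv\frac h\Pi+\xi\pmod1\qquad\text{for some }\ 0\le\xi<k2^{-E}\le\frac1\Pi .$$
Since $h$ is an integer with $|h|+1\le\Pi/2$, the number $h/\Pi+\xi$ lies in $[0,\frac12)$ if $h\ge0$, and in $[-\frac12,0)$ if $h<0$. Hence $h\ge0$ exactly when the binary digit of weight $2^{E-1}$ in $\sum_ja_j$ is zero.

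**An Automaton for That Digit.** We add the $a_j$ column by column. The state consists of a residue and a counter, both initially zero. For each column $r=0,\dots,E-1$ and each $j=1,\dots,k$, make one pass that accumulates $\sum_tc_tz_t$ modulo $\pi_j$. At the end of the pass $a_j$ is determined. Add its digit of weight $2^r$ to the counter and reset the residue.

After the pass with $j=k$, the parity of the counter is the digit of weight $2^r$ in the sum. If $r<E-1$, halve the counter, rounding down, to obtain the carry. If $r=E-1$, accept when the counter is even.

By induction the carry is at most $k$ and the counter is at most $2k$. So there are at most $\pi_k(2k+1)=O(b^2\log b)$ states and $Ek=O(b^2\log b)$ passes.

**From the Automaton to Matrices.** Identify the states with standard basis vectors, the initial state being $e_1$. Each transition, which may depend on the step number, is then a $0/1$ matrix. Multiply the last pair of matrices on the left by the matrix that sends accepting states to $e_1$ and all other states to $0$. The final vector is $\mathbf 1[h\ge0]\,e_1$, which gives the first program.

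For $\sigma(h)$, append one more pass acting on the first two coordinates, with the matrices
$$\begin{pmatrix}1&0\\c_tz_t&1\end{pmatrix},\qquad t=1,\dots,n .$$
Multiply the last of these on the left by $\begin{pmatrix}c_0&1\\0&0\end{pmatrix}$. This pass sends $e_1$ to $h\,e_1$, so the program computes $h\cdot\mathbf 1[h\ge0]=\sigma(h)$. ∎

## Appendix C. Barron Classes and Lower Bounds

We use four published results. In (F1) and (F2), $d\ge2$ is fixed and constants may depend on it.

- **(F1)** (Siegel, 2025, extending Matoušek, 1996.) Every $f\in\mathcal V_d$ is uniformly within $O(N^{-(d+3)/(2d)})$ of a convex combination of $N$ functions $\pm\sigma(w\cdot x+c)$ with $\|w\|_2=1$ and $|c|\le1$.
- **(F2)** (Siegel and Xu, 2024.) For small $\epsilon$, the logarithm of the $\epsilon$-covering number of $\mathcal V_d$ in $L^2$ of the uniform distribution on $\mathbb B$ is $\Omega(\epsilon^{-2d/(d+3)})$.
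- **(F3)** (Goldberg and Jerrum, 1995.) If membership in a class of sets with $k$ real parameters can be decided with $t$ arithmetic operations and comparisons, the class has VC dimension $O(kt)$.
- **(F4)** (Haussler, 1995.) For $\epsilon<1/2$ and any probability measure $\mu$, a class of $[-2,2]$-valued functions of pseudo-dimension at most $V\ge1$ has an $\epsilon$-cover in $L^2(\mu)$ of cardinality $(1/\epsilon)^{O(V)}$.

Allowing biases in $[-2,2]$, as is sometimes done, changes only the constant in (F2). Indeed, on $\mathbb B$ the neuron vanishes for $c\le-1$, and for $c\in[1,2]$ it equals $\frac{c+1}2\sigma(w\cdot x+1)+\frac{c-1}2\sigma(-w\cdot x+1)$.

We first record the sampling argument of Barron (1993), keeping track of the magnitude of the parameters.

**Lemma 9.** *Let $f\in\mathcal R_d$ and $\epsilon\in(0,1/2)$. For every $\mu$, a shallow network with $O(\epsilon^{-2})$ neurons has $L^2(\mu)$ error at most $3\epsilon$. A shallow network with $O(d\epsilon^{-2}\log(1/\epsilon))$ neurons has uniform error at most $4\epsilon$. In both, all parameters have magnitude $O(1/\epsilon)$.*

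**Proof.** The function $f$ is uniformly within $\epsilon$ of a finite convex combination of ridge functions $\phi(w\cdot x)$. Let $J=\lceil2/\epsilon\rceil$ and $t_j=-1+2j/J$. Each $\phi$ is within $\epsilon$ of its interpolant
$$\phi(-1)\operatorname{ramp}(1)+\sum_{j=0}^{J-1}\big(\phi(t_{j+1})-\phi(t_j)\big)\operatorname{ramp}\big(J(t-t_j)/2\big).$$
The coefficients here have total absolute value at most $4$. So $f$ is uniformly within $2\epsilon$ of $\bar f=\mathbb E\,\psi$, where $\psi$ is a random function of the form $\pm4\operatorname{ramp}(v\cdot x+c)$ with $\|v\|_2,|c|\le J/2$. Any unused probability is placed on $v=0$, $c=0$.

Let $g$ be the average of $N$ independent copies of $\psi$. It is a shallow network with $2N$ neurons. Since $\mathbb E\|g-\bar f\|_{L^2(\mu)}^2\le16/N$, the first claim follows.

For the second claim, note that $g-\bar f$ is $4J$-Lipschitz, and that $\mathbb B$ has an $\epsilon/(4J)$-net of cardinality $(1/\epsilon)^{O(d)}$. By Hoeffding's inequality and a union bound, $N=O(d\epsilon^{-2}\log(1/\epsilon))$ gives $|g-\bar f|\le\epsilon$ on the net with positive probability. Then $|g-\bar f|\le2\epsilon$ on $\mathbb B$. ∎

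All our lower bounds come from the following standard capacity estimate, which puts no restriction on the depth or on the weights.

**Lemma 10.** *For fixed $d$, the networks on $\mathbb R^d$ of size at most $P\ge1$ form a class of pseudo-dimension $O(P^2)$.*

**Proof.** After deleting the neurons with no path of nonzero weights to the output, at most $P$ hidden neurons remain. So there are $2^{O(P\log(P+d))}$ choices for the layers and the positions of the nonzero parameters. For each choice, evaluating the network and comparing it with a threshold takes $O(P)$ operations. By (F3), its pseudo-dimension is $O(P^2)$. By Sauer's lemma, a union of $T$ classes of dimension at most $V$ has dimension $O(V+\log T)$. ∎

Lemma 10 shows that size $\Omega(\sqrt N)$ is necessary in Theorems 2 and 4, already for $d=1$. Every $\pm1$ labeling of the points $1/N,2/N,\dots,1$ is realized by a shallow network $\sum_{i\le N}a_i\sigma(x-(i-1)/N)$ with $|a_i|\le4N$. Every two-class labeling of these points is also realized by the nearest neighbor rule, with margin $1/(2N)$. So the approximating networks must shatter $N$ points.

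**Proof of Theorem 3.** The map $x\mapsto(x+\mathbf 1)/2$ sends $\mathbb B$ into $[0,1]^d$. It changes the parameters of a shallow network by a factor $O(d)$ and costs $O(d)$ weights. So Theorem 2 applies on $\mathbb B$.

**Part 1.** Apply part 1 of Theorem 2, with $\eta=\epsilon^2$, to the first network of Lemma 9. Clip the output to $[-2,2]$, which takes $O(1)$ more weights. Since $|f|\le2$, clipping does not increase the error at any point, and it bounds the error by $4$ on the exceptional set. The $L^2(\mu)$ error is at most $3\epsilon+\epsilon+4\epsilon$, and the size is $\tilde O(d/\epsilon)$.

Applying part 2 of Theorem 2 to the second network of Lemma 9 gives uniform error $5\epsilon$ with size $\tilde O(d^{5/2}/\epsilon)$. Rescaling $\epsilon$ proves both claims.

**Part 2, Upper Bound.** By (F1), $N=O(\epsilon^{-2d/(d+3)})$ neurons with parameters in $[-1,1]$ give uniform error $\epsilon/2$. Part 2 of Theorem 2, with accuracy $\epsilon/2$, gives size $\tilde O(\sqrt N)=\tilde O(\epsilon^{-d/(d+3)})$.

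**Part 2, Lower Bound.** Suppose that every $f\in\mathcal V_d$ is within $\epsilon$ in $L^2$ of a network of size at most $P$. Clip these networks to $[-2,2]$. This increases neither their errors nor the pseudo-dimension of their class. By Lemma 10 and (F4), $\mathcal V_d$ then has a $2\epsilon$-cover of cardinality $(1/\epsilon)^{O(P^2)}$. Comparing with (F2) gives
$$P^2\log(1/\epsilon)=\Omega\big(\epsilon^{-2d/(d+3)}\big),$$
which is the claimed bound. ∎
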